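\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Sbar}{\bar{\mathcal S}}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Xcal}{\mathcal X}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
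\newtheorem{remark}{Remark}

\title{\LARGE\bf Dependent Cost Noise Lowers the Connectivity for Exact Multi-Agent Q-Learning from $2F+1$ to $F+1$ Against Lagged Byzantine Edge Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy distributed Q-learning when an attacker rewrites the messages on $F$ edges in every round. Reliable communication in this setting classically requires $2F+1$ edges across every cut. We show that exact learning can require only $F+1$, because agents in a shared environment can authenticate each other with the noise in their costs. We assume that cost vectors are independent over time given the trajectory. The attacker has unlimited computing power, reads all messages, and knows all past costs except the latest $d$ samples of each state-action pair. For a sufficiently large $d$, depending only on $F$ and the number of agents, we give a complete characterization on fixed graphs. Exact learning is possible for all mean costs if and only if every cut either has $2F+1$ edges or more, or has $F+1$ edges or more and separates statistically dependent costs. Arbitrarily weak or purely higher-order dependence suffices. One deterministic algorithm attains this condition, also on time-varying graphs, without keys and without knowing the graph or the cost distribution. This algorithm is very expensive. When links with a known minimum rank correlation form an $(F+1)$-edge-connected graph, we give a one-hop algorithm with polynomial overhead and lag.
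\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, agents observe a common state, incur private costs, and communicate in order to minimize the average cost~\cite{kar,zhang}. QD-learning~\cite{kar} solves the tabular problem over a connected network. With Byzantine agents, filtering methods reach a neighborhood of the optimum~\cite{xie}, and exactness is in general unattainable~\cite{hairi}.

Lee and Panagou~\cite{lee} showed that exactness returns when the agents are honest and only $F$ edges are attacked per round. Their algorithm compares copies of a message that arrive over two-hop paths, and they later extended it to actor-critic learning~\cite{lee2}. The condition in~\cite{lee}, $(6F+1,0)$-redundancy, forces at least $6F+1$ edges across every cut. This raises the question of how much connectivity exact learning really needs.

The theory of reliable communication suggests the answer $2F+1$, which is the threshold for faulty nodes~\cite{dolev} and for faulty edges~\cite{pelc,hitron,fischer}. On a cut with $2F$ edges, the attacker takes half of the edges and plays a counterfeit copy of one side. The other side cannot tell which copy is real. Shared keys defeat this attack, and Beimel and Franklin~\cite{beimel} characterized their effect for node faults. Keys, however, must be distributed and kept secret.

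Learning agents have another resource. They sample the same environment at the same time, so the fluctuations of their private costs may be dependent, as when several robots face the same gust of wind. A counterfeit that has not seen the recent samples cannot reproduce this dependence.

Authenticating a message by revealing a message-dependent part of a correlated string is an idea of Maurer~\cite{maurer}, developed with Wolf~\cite{maurerwolf}. Correlated sources have also been used for three-party broadcast~\cite{narayanan} and for function computation with Byzantine users at a central decoder~\cite{anilkumar}. These works use a known joint distribution and samples that the attacker never obtains directly. Here the distribution is unknown, since its mean is what the agents must learn. The agents do not know which of them are dependent, or whether any pair is. Their samples must be relayed through the attacked network, and they leak to the attacker after a bounded lag.

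\textit{Contributions:} We determine the connectivity needed for exact learning against such an attacker, under the sampling model of Assumption~\ref{as:sampling}.
\begin{itemize}
\item We give a deterministic algorithm that converges almost surely to the optimal Q-values if, at all times, dependent cuts have at least $F+1$ edges and independent cuts have at least $2F+1$ (Theorem~\ref{thm:main}). A finite but very large lag works for all cost distributions. A polynomial lag works when the dependence is at least inverse polynomial.
\item We prove that this condition is necessary on fixed graphs, even against an attacker that never sees a cost. We also show that dependence does not lower the threshold against an attacker with no lag (Theorem~\ref{thm:lower}).
\item We give a one-hop algorithm with polynomial overhead for networks whose correlated links are $(F+1)$-edge-connected. It tolerates an attacker with a sufficiently weak real-time sensor of its own (Theorem~\ref{thm:local}).
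\end{itemize}

\section{Problem Statement}

Agents $\Vcal=\{1,\dots,n\}$, $n\ge2$, communicate over a deterministic sequence of simple undirected graphs $\Gcal(t)=(\Vcal,\Ecal(t))$. A \emph{cut} is a nonempty proper subset $\Scal\subset\Vcal$. We write $\Sbar=\Vcal\setminus\Scal$, and $\partial_t\Scal$ for the edges between $\Scal$ and $\Sbar$ at time $t$. Each agent knows $n$, its index, and the attack bound $F$. It need not know the graph or the sender of a message.

The environment is a Markov decision process with finite state and action sets $\Xcal,\Ucal$, unknown transition probabilities $p^u_{xx'}$, and discount factor $\gamma\in(0,1)$. At step $t$, all agents observe $(x_t,u_t)$, agent $i$ observes its cost $c^i_t$, and one communication round follows. Let $c_t=(c^i_t)_{i\in\Vcal}$.

\begin{assumption}\label{as:sampling}
All agents follow the protocol. The trajectory $(x_t,u_t)$ is generated by an external behavior policy and almost surely visits every pair $(x,u)$ infinitely often. Given the trajectory, the vectors $c_t$ are independent, and $c_t$ has law $\mu_{x_t,u_t}$. The laws $\mu_{x,u}$ on $\R^n$ are unknown and have finite means.
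\end{assumption}

Unlike~\cite{kar,lee}, we fix the law of the cost vector and not only its mean. Nothing is assumed about how its coordinates are related. Let $\bar c_{x,u}$ be the mean of $\frac1n\sum_i c^i$ under $\mu_{x,u}$. The optimal Q-values $\Qbf^*$ solve
\[
Q^*_{x,u}=\bar c_{x,u}+\gamma\sum_{x'}p^u_{xx'}\min_v Q^*_{x',v}.
\]

\begin{definition}[$F$-total Edge Attack with Lag $d$]\label{def:attack}
In each round, the attacker selects at most $F$ edges and replaces the messages in both directions by arbitrary ones. Silence counts as an empty message.

A vector $c_s$, $s\le t$, is \textbf{fresh} at time $t$ if $(x_s,u_s)$ is visited fewer than $d$ times during $(s,t]$. The attack has \textbf{lag $d$} if its choices in round $t$ are a measurable function of the trajectory, all messages sent in rounds up to and including $t$, the vectors $c_s$, $s\le t$, that are not fresh, and independent randomness. This function may depend on the algorithm, the graphs, $p$, and $\mu$.
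\end{definition}

The edge budget is that of~\cite{lee}, and the lag specifies what the attacker knows. With $d=0$, it sees every cost as it is drawn. With $d=\infty$, it taps all links but has no access to the agents. For finite $d$, it can reconstruct whatever an agent computes from samples that are no longer fresh.

\begin{problem}\label{prob}
Determine the networks and cost laws for which every agent $i$ can maintain an estimate $\Qbf^i(t)$ that converges almost surely to $\Qbf^*$ under every $F$-total edge attack with lag $d$.
\end{problem}

\section{Noise-Authenticated Q-Learning}

Our algorithm is built from a weak primitive, the \emph{cut test}. If all agents of $\Scal$ happen to hold the same bit, the test makes this bit recoverable from the \emph{pooled} observations of $\Sbar$. No agent actually has these pooled observations. We show that repeating such tests over all cuts nevertheless lets every agent decode every input.

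\subsection{The Algorithm}

The algorithm has an integer parameter $m\ge1$. Define
\begin{equation}\label{eq:L}
M_\ell=n(2F+1)^\ell,\qquad L=(M_{n-1})^n.
\end{equation}

\emph{Capped flooding.} An \emph{item} is a pair $(j,z)\in\Vcal\times\{0,1\}^{2m}$. Each agent starts with a set of at most one item. In round $\ell=1,\dots,n-1$, it sends its set to its neighbors. It then merges into its set every received message that is a set of at most $M_{\ell-1}$ items.

\emph{Polls.} A \emph{probe} is a triple $\psi=(x,u,\theta)$ with $\theta\in\mathbb Q^n$. Fix an enumeration $\psi_1,\psi_2,\dots$ of all probes. In a poll with probe $\psi$, the agents stay silent and ignore all messages through the next $2m$ visits to $(x,u)$. We call the cost vectors of these visits the \emph{block}. Agent $i$ forms $z^i\in\{0,1\}^{2m}$, where $z^i_s=1$ if its $s$th cost in the block is at most $\theta_i$. Capped flooding runs in the next $n-1$ steps. Certain agents $j$, the \emph{speakers}, start with the item $(j,z^j)$, and the others start with nothing.

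\emph{Cut tests.} In a test of level $k$ for $\Scal$, each $j\in\Scal$ holds a bit. The test has two stages.
\begin{enumerate}
\item For one round, the agents of $\Scal$ send their bits and the others are silent.
\item For each label $\sigma\in\{0,1\}$ and each $\psi\in\{\psi_1,\dots,\psi_k\}$, the agents run $k^3$ successive polls. The speakers are the agents of $\Scal$ whose bit equals $\sigma$.
\end{enumerate}
The \emph{observation} of $i\in\Sbar$ consists of the numbers of ones and zeros it received in stage 1, together with its string $z^i$ and its final set in every poll. It is encoded in a fixed number of bits, which is $O(k^4)$ for fixed $n,F,m$. The observation of an agent in $\Scal$ is the zero string of the same length.

The \emph{verdict} is the following function of the observations of $\Sbar$. For each poll, let $\Lambda$ be the final set of the lowest-indexed agent of $\Sbar$. For $s\le m$ and nonempty $I\subseteq\{1,\dots,m\}$, put
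\[
Z_s=\prod_{i\in\Sbar}z^i_{2s-1}-\prod_{i\in\Sbar}z^i_{2s},\qquad Z_I=\prod_{s\in I}Z_s.
\]
As in von Neumann's procedure for a biased coin, differencing makes $Z_s$ centered under any law. A label $\sigma$ is \emph{confirmed} if, for some $\psi$, some $I$, and some set $\lambda$ of items,
\begin{equation}\label{eq:stat}
\Big|\sum_{\text{polls with }(\sigma,\psi)}\one\{\Lambda=\lambda\}\,Z_I\Big|\ge k^2.
\end{equation}
If exactly one label is confirmed, it is the verdict. Otherwise the verdict is the majority of all bits received by $\Sbar$ in stage 1. Ties and invalid encodings give verdict $0$.

\begin{algorithm}
\caption{Noise-Authenticated Q-Learning, epoch $k$ at agent $i$}\label{alg}
Clip the empirical mean of $c^i$ at each $(x,u)$ to $[-k,k]$ and round it to a multiple of $2^{-k}$\;
Encode these values as a string $R^i_0$ of fixed length $\ell_0=O(k)$\;
\For{$p=1$ \KwTo $n-1$}{
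\For{every cut $\Scal$, $b\in\{1,\dots,\ell_{p-1}\}^{\Scal}$, and $\beta\in\{0,1\}^{\Scal}$, in a fixed order}{
Take part in a level-$k$ test for $\Scal$, where $j\in\Scal$ holds the bit $\one\{R^j_{p-1}[b_j]=\beta_j\}$\;}
Append all observations of this phase to $R^i_{p-1}$ to obtain the record $R^i_p$, of length $\ell_p$\;}
Find the first coherent transcript whose $i$th record is $R^i_{n-1}$\;
If there is one, set $\hat c^i$ to the average of its $n$ inputs\;
\end{algorithm}

Algorithm~\ref{alg} is run for $k=1,2,\dots$. Empirical means of unvisited pairs, invalid inputs, and the initial $\hat c^i$ are taken to be zero. A \emph{transcript} is any $n$-tuple of binary strings of length $\ell_{n-1}$. Read as final records, these strings specify the inputs $R^j_0$, the bits held in each test, and all observations. A transcript is \emph{coherent} if, in every test in which all agents of $\Scal$ hold the same bit, the verdict equals that bit. Coherence does not refer to the graph, the attack, or $\mu$, so decoding is a finite local search.

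In parallel, at each step agent $i$ updates the entry $(x,u)=(x_t,u_t)$ by
\begin{align}
Q^i_{x,u}(t+1)={}&(1-\alpha_t)Q^i_{x,u}(t)\notag\\
&+\alpha_t\big(\hat c^i_{x,u}(t)+\gamma\min_vQ^i_{x_{t+1},v}(t)\big),\label{eq:q}
\end{align}
where $1/\alpha_t$ is the number of visits to $(x_t,u_t)$ up to and including time $t$.

\subsection{$(F,\mu)$-connectivity}

We measure the dependence across a cut in the manner of~\cite{bkr}:
\[
\rho(\Scal)=\max_{x,u}\sup_{\theta\in\R^n}\big|\Cov\big(\one\{c^{\Scal}\le\theta^{\Scal}\},\one\{c^{\Sbar}\le\theta^{\Sbar}\}\big)\big|.
\]
Here $c\sim\mu_{x,u}$, superscripts denote subvectors, and inequalities are coordinatewise. Distribution functions determine laws. Hence $\rho(\Scal)=0$ exactly when $c^{\Scal}$ and $c^{\Sbar}$ are independent at every $(x,u)$.

\begin{definition}[$(F,\mu)$-connected]
The network is \textbf{$(F,\mu)$-connected} if every cut $\Scal$ satisfies one of the following:
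\begin{enumerate}
\item $|\partial_t\Scal|\ge2F+1$ for all $t$, or
\item $|\partial_t\Scal|\ge F+1$ for all $t$, and $\rho(\Scal)>0$.
\end{enumerate}
A cut that fails the first condition is called \textbf{thin}.
\end{definition}

\subsection{Sufficient Conditions for Exact Learning}

We prove five lemmas and then combine them in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:flood}
Suppose that every cut has at least $F+1$ edges at all times. After capped flooding, each agent holds all initial items and at most $M_{n-1}$ items in total.
\end{lemma}
\begin{proof}
Initially the union of all sets has at most $M_0$ items. Round $\ell$ adds to this union only the contents of at most $2F$ forged messages, each of size at most $M_{\ell-1}$. By induction, the union has at most $M_\ell$ items after round $\ell$. In particular, an unaltered message is never rejected. If an item is held by some but not all agents, an unattacked edge leaves the set of its holders. It therefore gains a holder in each round.
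\end{proof}

Thus the true strings always arrive, but among forgeries that were chosen after seeing them. Such forgeries can erase dependence. If a speaker revealed a single bit, the attacker could add the opposite bit and make the final set constant. The next lemma shows that this cannot be done to a long enough block.

For $z=(z^j)_{j\in\Scal}$, write $z\prec\lambda$ if $(j,z^j)\in\lambda$ for all $j\in\Scal$. A \emph{list kernel} is a conditional distribution $K(\lambda\mid z)$ supported on sets $\lambda$ with $z\prec\lambda$ and $|\lambda|\le M_{n-1}$. For each such $\lambda$, at most $L$ tuples $z$ satisfy $z\prec\lambda$.

\begin{lemma}\label{lem:cancel}
Let $\rho=\rho(\Scal)>0$ and $m\ge\min\{L,\rho^{-2}\ln L\}$. There are a probe $\psi$ and $\eta>0$ with the following property. Draw a block for $\psi$, let $z=(z^j)_{j\in\Scal}$, and, given the block, draw $\Lambda$ from any list kernel $K(\cdot\mid z)$. Then
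\begin{equation}\label{eq:eta}
\max_{\lambda,\,I\ne\emptyset}\big|\Ebb[\one\{\Lambda=\lambda\}Z_I]\big|\ge\eta.
\end{equation}
\end{lemma}
\begin{proof}
By right continuity of distribution functions, there is a probe for which $A=\one\{c^{\Scal}\le\theta^{\Scal}\}$ and $B=\one\{c^{\Sbar}\le\theta^{\Sbar}\}$ satisfy $|\Cov(A,B)|\ge\rho/2$. Let $w=(\one\{c^j\le\theta_j\})_{j\in\Scal}$ and $h(w)=\Ebb[B\mid w]$, with $h=0$ outside the support of $w$. Since $A$ is a function of $w$, we have $\Cov(A,B)=\Cov(A,h)$. As $\Var A\le1/4$, Cauchy--Schwarz gives $\Var h\ge\rho^2$.

Put $w_s=(z^j_s)_{j\in\Scal}$ and
\[
a_s(z)=h(w_{2s-1})-h(w_{2s})\in[-1,1].
\]
The variables $a_s(z)$ are independent, and $\Ebb[a_s(z)^2]=2\Var h\ge2\rho^2$. Given $z$, the variables $Z_s$ are independent with means $a_s(z)$.

The list kernels form a compact set, and the left side of~\eqref{eq:eta} is continuous in $K$. It suffices to show that it never vanishes. Suppose that it does. Then, for each $\lambda$ of positive probability and each $I\neq\emptyset$,
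\begin{equation}\label{eq:zero}
\Ebb\Big[\prod_{s\in I}a_s(z)\,\Big|\,\Lambda=\lambda\Big]=0.
\end{equation}

\textbf{Case 1 ($m\ge L$):} Some $z^*$ of positive probability has $a_s(z^*)\ne0$ for all $s$. Choose $\lambda$ with $K(\lambda\mid z^*)>0$. The law of $z$ given $\Lambda=\lambda$ has at most $L$ atoms, and $z^*$ is one of them. By~\eqref{eq:zero}, the functions $1,a_1,\dots,a_m$ are pairwise orthogonal in its $L^2$ space, and they are nonzero. Hence $m+1\le L$, a contradiction.

\textbf{Case 2 ($m\ge\rho^{-2}\ln L$):} Define
\[
g(z',z)=\prod_{s=1}^m\big(1+a_s(z')a_s(z)\big)\ge0.
\]
Expanding the product and using~\eqref{eq:zero} gives $\Ebb[g(z',z)\mid\Lambda]=1$ for each fixed $z'$. Since $z\prec\Lambda$,
\begin{align*}
L&\ge\Ebb\sum_{z'\prec\Lambda}g(z',z)\ge\Ebb[g(z,z)]\\
&\ge(1+2\rho^2)^m>e^{m\rho^2}\ge L,
\end{align*}
where we used $1+2y>e^y$ for $0<y\le1$. This is again a contradiction.
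\end{proof}

In Case 1 the block length does not depend on the law. This is why one finite lag handles arbitrarily weak dependence. From now on, suppose that
\begin{equation}\label{eq:params}
\begin{gathered}
m\ge\min\{L,\rho(\Scal)^{-2}\ln L\}\ \text{ for every thin cut }\Scal,\\
d\ge2m+n.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:test}
Let Assumption~\ref{as:sampling} and~\eqref{eq:params} hold, and let the network be $(F,\mu)$-connected. There are constants $C,k_0$ such that the following holds for all $k\ge k_0$ and all $F$-total attacks with lag $d$. Given any history in which the agents of $\Scal$ enter a level-$k$ test with the same bit $\sigma$, the verdict differs from $\sigma$ with probability at most $Cke^{-k/8}$.
\end{lemma}
\begin{proof}
Condition on the trajectory and on the attacker's randomness. The times of all polls are then fixed. Let $\Hcal_q$ be generated by the costs drawn before poll $q$ starts.

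By the end of a poll, each sample in its block has been followed by at most $(2m-1)+(n-1)<d$ visits to its pair. The block therefore stays fresh throughout the poll. By induction over the rounds, every message in the poll is a function of $\Hcal_q$, the costs outside the block, and the speakers' strings. The first two are independent of the block. Thus, given $\Hcal_q$, the set $\Lambda$ depends on the block only through the speakers' strings.

\textbf{Part 1 (the false label):} Polls with label $1-\sigma$ have no speakers. Given $\Hcal_q$, the set $\Lambda$ is then independent of the block, and $\Ebb[Z_I]=0$. The $k^3$ summands in~\eqref{eq:stat} are martingale differences bounded by $1$. By Azuma's inequality, \eqref{eq:stat} holds with probability at most $2e^{-k/2}$ for each of the $O(k)$ triples $(\psi,\lambda,I)$. So $1-\sigma$ is confirmed with probability $O(ke^{-k/2})$.

\textbf{Part 2 (cuts that are not thin):} Consider the bits received by $\Sbar$ in stage 1. Without an attack, $\sigma$ leads by $|\partial_t\Scal|\ge2F+1$. An attacked edge of the cut alters one of these bits. An attacked edge inside $\Sbar$ creates at most two. Either reduces the lead by at most $2$, so the majority is $\sigma$. The verdict is therefore $\sigma$ unless $1-\sigma$ is confirmed.

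\textbf{Part 3 (thin cuts):} Take $\psi,\eta$ from Lemma~\ref{lem:cancel}, and let $k$ be so large that $\psi\in\{\psi_1,\dots,\psi_k\}$ and $\eta k\ge2$. In polls with $(\sigma,\psi)$, all agents of $\Scal$ speak. By Lemma~\ref{lem:flood}, the law of $\Lambda$ given $\Hcal_q$ and the block is a list kernel $K_q(\cdot\mid z)$. On every sample path, the average of these $k^3$ kernels is a list kernel. The expectation in~\eqref{eq:eta} is linear in $K$. Hence, for some $(\lambda,I)$, the conditional means of the summands in~\eqref{eq:stat} add up to at least $\eta k^3\ge2k^2$ in absolute value.

For each fixed $(\lambda,I)$, the sum differs from the sum of its conditional means by $k^2$ or more with probability at most $2e^{-k/8}$, by Azuma's inequality. After a union bound over all $(\lambda,I)$, the label $\sigma$ is confirmed except with probability $O(e^{-k/8})$. Part 1 completes the proof.
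\end{proof}

We now pass from pooled observations to individual agents. The argument adapts the classical technique of tracking which agents can distinguish two executions.

\begin{lemma}\label{lem:decode}
Two coherent transcripts that agree on the final record of one agent agree on all inputs.
\end{lemma}
\begin{proof}
Let $R,\tilde R$ be such transcripts, and suppose that their inputs differ. Put $\Scal_p=\{j:R^j_p\ne\tilde R^j_p\}$. Records only grow, so $\Scal_0\subseteq\dots\subseteq\Scal_{n-1}$. These $n$ sets have sizes between $1$ and $n-1$. Hence $\Scal_{p-1}=\Scal_p=:\Scal$ for some $p$.

For each $j\in\Scal$, choose a position $b_j$ at which $R^j_{p-1}$ and $\tilde R^j_{p-1}$ differ, and let $\beta_j=R^j_{p-1}[b_j]$. Consider the test $(\Scal,b,\beta)$ of phase $p$. All agents of $\Scal$ hold $1$ in $R$ and $0$ in $\tilde R$. By coherence, the two verdicts differ. But the verdict is a function of the phase-$p$ records of $\Sbar$, and these agree because $\Scal_p=\Scal$.
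\end{proof}

\begin{lemma}\label{lem:q}
Under Assumption~\ref{as:sampling}, if $\hat c^i(t)\to\bar c$ almost surely, then the iterates~\eqref{eq:q} converge to $\Qbf^*$ almost surely.
\end{lemma}
\begin{proof}
Let $\bar\Qbf(t)$ follow~\eqref{eq:q} with $\bar c$ in place of $\hat c^i(t)$. Q-learning on a finite discounted process with deterministic costs converges almost surely if, for each pair, the step sizes have an infinite sum and a finite sum of squares~\cite{tsitsiklis}. Thus $\bar\Qbf(t)\to\Qbf^*$.

Fix a sample path and $\epsilon>0$, and put
\[
e_{x,u}(t)=\big(|Q^i_{x,u}(t)-\bar Q_{x,u}(t)|-\epsilon/(1-\gamma)\big)_+.
\]
For large $t$ we have $\|\hat c^i(t)-\bar c\|_\infty\le\epsilon$, so the updated entry satisfies
\[
e_{x,u}(t+1)\le(1-\alpha_t)e_{x,u}(t)+\alpha_t\gamma\|e(t)\|_\infty.
\]
Hence $\|e(t)\|_\infty$ is eventually nonincreasing, with some limit $e^*$. The step sizes of each pair have an infinite sum, so $\limsup_te_{x,u}(t)\le\gamma e^*$ for all $(x,u)$. Therefore $e^*=0$. Letting $\epsilon\to0$ proves the claim.
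\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sampling} hold, let the network be $(F,\mu)$-connected, and let $m,d$ satisfy~\eqref{eq:params}. If all agents run Algorithm~\ref{alg} with update~\eqref{eq:q}, then under every $F$-total edge attack with lag $d$,
\[
\Pbb\Big(\lim_{t\to\infty}\Qbf^i(t)=\Qbf^*\ \text{for all }i\in\Vcal\Big)=1.
\]
In particular, the choice $m=L$ works for every $\mu$ and every $(F,\mu)$-connected network whenever $d\ge2L+n$.
\end{theorem}
\begin{proof}
Every epoch ends, since all pairs are visited infinitely often. Phase $p$ has at most $(2\ell_{p-1}+1)^n$ tests, and each adds $O(k^4)$ bits to a record. By induction on $p$, the number of tests in epoch $k$ is bounded by a polynomial in $k$. By Lemma~\ref{lem:test} and the Borel--Cantelli lemma, the true transcript is almost surely coherent in all but finitely many epochs.

When the true transcript is coherent, Lemma~\ref{lem:decode} shows that every agent decodes the true inputs. By the strong law of large numbers, their average tends to $\bar c$. Lemma~\ref{lem:q} finishes the proof.
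\end{proof}

\begin{remark}
Since $\ln L=O(n^2\log(F+2))$, a lag of order $\rho^{-2}n^2\log(F+2)$ suffices if every thin cut is known to have dependence at least $\rho$. Message sizes do not grow with time, but their bound is exponential in $n$, and the number of tests is far larger. Theorem~\ref{thm:main} is thus a statement about what is possible. Section~\ref{sec:local} treats efficiency. \hfill$\bullet$
\end{remark}

\subsection{Necessary Conditions for Exact Learning}

A \emph{translate} of $\mu$ is obtained by adding a constant to each agent's cost at each pair $(x,u)$. Translation changes the means but not $\rho$. With $D$ denoting the Kullback--Leibler divergence and $\nu_{x,u}$ the product of the marginals of $\mu_{x,u}$ on $\Scal$ and $\Sbar$, let
\[
J(\Scal)=\max_{x,u}\big[D(\mu_{x,u}\|\nu_{x,u})+D(\nu_{x,u}\|\mu_{x,u})\big].
\]
Note that $J(\Scal)=0$ if $\rho(\Scal)=0$. The next result is a quantitative form of the counterfeit argument of~\cite{dolev,pelc}. It allows algorithms that know the graphs, $p$, and $\mu$ up to translation. They may use independent private coins, unbounded messages, and any number of rounds per step.

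\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:sampling} hold, let $|\Ucal|\ge2$, and let $|\partial_t\Scal|\le2F$ for all $t$. There are translates $\mu^0,\mu^1$ of $\mu$ with the following property. For every algorithm, there are $F$-total attacks with lag $\infty$ such that, for every $T$, the action that a given agent of $\Sbar$ recommends for a given state after $T$ steps is suboptimal with probability at least
\[
\tfrac14e^{-TJ(\Scal)}
\]
under $\mu^0$ or under $\mu^1$. The bound holds with $0$ in place of $J(\Scal)$ if $|\partial_t\Scal|\le F$ for all $t$, or if lag $0$ is allowed.
\end{theorem}
\begin{proof}
Fix $j\in\Scal$ and distinct actions $v_0,v_1$. Obtain $\mu^\sigma$ by adding a constant larger than $2n\|\bar c\|_\infty/(1-\gamma)$ to the cost of $j$ at all actions other than $v_\sigma$. Under $\mu^\sigma$, the only optimal action at every state is $v_\sigma$.

Split each $\partial_t\Scal$ into sets $\Ecal_0(t),\Ecal_1(t)$ of size at most $F$. Run the algorithm on a system made of $\Sbar$ and two copies $\Scal^0,\Scal^1$ of $\Scal$. Both copies receive everything that $\Sbar$ sends across the cut. On $\Ecal_\sigma(t)$, the agents of $\Sbar$ receive the messages of $\Scal^\sigma$. The costs of $\Scal^\sigma$ are shifted as in $\mu^\sigma$.

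Let $\Pbb_\sigma$ be the law under which the unshifted costs of $(\Scal^\sigma,\Sbar)$ are drawn from $\mu$, and those of $\Scal^{1-\sigma}$ are drawn independently from the marginal on $\Scal$. Under $\Pbb_\sigma$, the agents $(\Scal^\sigma,\Sbar)$ perform an execution on $\mu^\sigma$ in which the attacker controls $\Ecal_{1-\sigma}(t)$ and simulates $\Scal^{1-\sigma}$. The simulation uses only the trajectory, the messages, and independent randomness, so it has lag $\infty$.

We may assume $J(\Scal)<\infty$. Let $f=\mathrm d\mu_{x,u}/\mathrm d\nu_{x,u}$. For one step, with unshifted costs $(a_0,a_1,b)$ on $(\Scal^0,\Scal^1,\Sbar)$, the likelihood ratio of $\Pbb_0$ to $\Pbb_1$ is $f(a_0,b)/f(a_1,b)$. Its logarithm has $\Pbb_0$-mean $D(\mu_{x,u}\|\nu_{x,u})+D(\nu_{x,u}\|\mu_{x,u})$. The divergence over $T$ steps is therefore at most $TJ(\Scal)$. The Bretagnolle--Huber inequality~\cite[Thm.~14.2]{lattimore} states that
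\[
\Pbb_0(E)+\Pbb_1(E^c)\ge\tfrac12e^{-D(\Pbb_0\|\Pbb_1)}
\]
for every event $E$. Apply it to the first $T$ steps and the event that the recommendation is not $v_0$.

With lag $0$, the attacker can give the simulated copy the same unshifted costs as the real one, so the two laws coincide. If $|\partial_t\Scal|\le F$ for all $t$, it can silence the cut. The view of $\Sbar$ then has the same law under $\mu^0$ and $\mu^1$.
\end{proof}

If $\Qbf^i(t)\to\Qbf^*$ almost surely, the greedy action is optimal with probability tending to one. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore answer Problem~\ref{prob} as follows.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:sampling} hold, let the graph be fixed, and let $|\Ucal|\ge2$ and $2L+n\le d\le\infty$. There is an algorithm that learns $\Qbf^*$ almost surely at every agent, for all translates of $\mu$ and all $F$-total edge attacks with lag $d$, if and only if the graph is $(F,\mu)$-connected.
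\end{corollary}

\section{One-Hop Noise-Authenticated Q-Learning}\label{sec:local}

When neighboring agents are correlated, each message can be checked on arrival. Let $c,\tilde c$ be independent draws from $\mu_{x,u}$, and let $y^i=\operatorname{sgn}(c^i-\tilde c^i)$. Then $\Ebb[y^iy^j]$ is Kendall's rank correlation. For $\tau>0$, call $i$ and $j$ \emph{$\tau$-coupled} if this correlation is at least $\tau$ at every $(x,u)$, or at most $-\tau$ at every $(x,u)$.

In this section, the attacker may also observe a signal $\omega_t$ without delay. Given the trajectory, the pairs $(c_t,\omega_t)$ are independent, with laws determined by $(x_t,u_t)$. We require that, for all $i,x,u$,
\begin{equation}\label{eq:sensor}
\Ebb\big|\Ebb[y^i\mid\omega,\tilde\omega]\big|\le\tau_0<\tau,
\end{equation}
where $\omega,\tilde\omega$ accompany $c,\tilde c$. Without a signal, we may take $\tau_0=0$. The agents know $\tau$ and $\tau_0$, and set
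\[
\Delta=\tau-\tau_0,\quad m=\lceil32\Delta^{-2}\ln(12n^3)\rceil,
\]
\[
W=2m+|\Xcal||\Ucal|.
\]

\emph{A run} transmits one bit from a scheduled source. The agents first stay silent for a window of $W$ steps. They group successive visits to the same $(x,u)$ into disjoint pairs. At most $|\Xcal||\Ucal|$ steps are left over, so there are at least $m$ pairs. The signs from the first $m$ pairs give agent $i$ a vector $Y^i\in\{-1,0,1\}^m$.

The source starts \emph{active} if its bit is $1$, and all other agents start inactive. For $n-1$ rounds, each active agent $i$ sends $Y^i$ to its neighbors. An inactive agent $i$ becomes active if it receives some $Y\in\{-1,0,1\}^m$ with
\begin{equation}\label{eq:accept}
|\langle Y,Y^i\rangle|\ge m(\tau+\tau_0)/2.
\end{equation}
An agent outputs $1$ if it ends active, and $0$ otherwise.

\emph{An epoch} starting at time $t\ge1$ proceeds as follows. Each agent clips its empirical means to $[-t,t]$ and rounds them to multiples of $1/t$. All these values together take
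\[
B_t=n|\Xcal||\Ucal|\lceil\log_2(2t^2+1)\rceil
\]
bits. For a parameter $\delta\in(0,1)$, each bit is sent in $N_t=\lceil8\ln(2B_tt^2/\delta)\rceil$ runs and decoded by majority. Each agent then sets $\hat c^i$ in~\eqref{eq:q} to the average of the decoded tables. The epoch lasts $D_t=B_tN_t(W+n-1)$ steps.

\begin{lemma}\label{lem:run}
Let Assumption~\ref{as:sampling} and~\eqref{eq:sensor} hold. Suppose that, at all times, every cut contains at least $F+1$ edges with $\tau$-coupled endpoints. Under an $F$-total attack with lag $d\ge W+n$, and given any history, a run gives all agents the correct bit with probability at least $3/4$.
\end{lemma}
\begin{proof}
Condition on the trajectory, the attacker's randomness, and the history before the window.

Suppose that the bit is $1$. By Hoeffding's inequality, a given coupled pair fails~\eqref{eq:accept} with probability at most $e^{-m\Delta^2/8}$. Thus all coupled pairs pass, except with probability $n^2e^{-m\Delta^2/8}\le1/4$. In that case, an unattacked coupled edge activates a new agent in each round until all are active.

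Suppose that the bit is $0$. Consider the auxiliary run in which no agent ever becomes active. It agrees with the real run until the first activation. Each agent receives at most $n^2$ forged vectors in it. The costs of the window stay fresh, so these vectors are determined by the signals and by the costs outside the window. Given those variables, the coordinates $Y^i_s$ are independent. Their means $e^i_s$ depend only on the two signals of pair $s$.

By~\eqref{eq:sensor} and Hoeffding's inequality, $\sum_s|e^i_s|\le m(\tau_0+\Delta/4)$ except with probability $e^{-m\Delta^2/8}$. For each forged $Y$, we have $|\langle Y,Y^i-e^i\rangle|<m\Delta/4$ except with probability $2e^{-m\Delta^2/32}$. These two bounds together exclude~\eqref{eq:accept}. The total failure probability is at most $3n^3e^{-m\Delta^2/32}\le1/4$.
\end{proof}

\begin{theorem}\label{thm:local}
Under the hypotheses of Lemma~\ref{lem:run}, the one-hop algorithm satisfies $\Qbf^i(t)\to\Qbf^*$ almost surely for all $i$. Its messages have $O(\Delta^{-2}\log n)$ bits. With probability at least $1-\delta$, at every time $t$ after the first epoch, each $\hat c^i(t)$ equals the true network average of the clipped and rounded empirical means at some time $t'\ge t-2D_t$, where
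\[
D_t=O\Big(n|\Xcal||\Ucal|\,(W+n)\log^2\frac{n|\Xcal||\Ucal|t}{\delta}\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:run} and the Azuma--Hoeffding inequality, at least half of the runs for a given bit fail with probability at most $e^{-N_t/8}$. The epoch starting at $t$ therefore contains a decoding error with probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$. Since $D_t$ is nondecreasing, the last epoch completed by time $t$ started no earlier than $t-2D_t$. Finally, only finitely many epochs fail, by the Borel--Cantelli lemma. The strong law and Lemma~\ref{lem:q} give convergence.
\end{proof}

\begin{remark}
Up to quantization, the agents hold the cost estimate of a centralized learner, with a delay that is polylogarithmic in $t$. The proof only needs the costs of the last $W+n$ \emph{time steps} to be hidden. If all pairs are $\tau$-coupled, the graph condition is $(F+1)$-edge-connectivity, which is optimal by Theorem~\ref{thm:lower}. \hfill$\bullet$
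\end{remark}

\section{Construction of $(F,\mu)$-Connected Graphs}

The agents never need to know the dependence structure. A designer who knows it can verify our condition and build sparse networks that satisfy it. In this section the graph $\Gcal$ is fixed.

\begin{prop}\label{prop:verify}
There is a partition of $\Vcal$ into \emph{groups} such that $\rho(\Scal)=0$ if and only if $\Scal$ is a union of groups. The graph $\Gcal$ is $(F,\mu)$-connected if and only if it is $(F+1)$-edge-connected and contracting each group gives either a single vertex or a $(2F+1)$-edge-connected multigraph. Given the groups, this can be checked in $O(n^3)$ time.
\end{prop}
\begin{proof}
Consider the family of sets $\Scal\subseteq\Vcal$ for which $c^{\Scal}$ and $c^{\Sbar}$ are independent at every $(x,u)$. It is closed under complements. Let $\Scal$ and $\mathcal T$ belong to it. Each law factors over $\Scal$ and $\Sbar$, and each factor splits again along $\mathcal T$. Hence $\Scal\cap\mathcal T$ belongs to the family. The family is thus a Boolean algebra, and we take its atoms as the groups. The cuts with $\rho=0$ are exactly the cuts of the contracted multigraph. Two minimum-cut computations, each taking $O(n^3)$ time~\cite{stoer}, decide the condition.
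\end{proof}

\begin{prop}
Let $F\ge1$ and $n\ge F+2$, and suppose that there is a single group. The least number of edges in an $(F,\mu)$-connected graph is $\lceil(F+1)n/2\rceil$.
\end{prop}
\begin{proof}
Every degree must be at least $F+1$. Harary's $(F+1)$-connected graph~\cite{harary} has this many edges, and Proposition~\ref{prop:verify} applies to it.
\end{proof}

\begin{remark}
In a $(6F+1,0)$-redundant graph~\cite{lee}, every cut separates two agents joined by $6F+1$ edge-disjoint paths of length at most two. Such a graph has at least $(6F+1)n/2$ edges and is $(F,\mu)$-connected for every $\mu$. In return for these edges, the algorithm of~\cite{lee} is simple and needs no lag. \hfill$\bullet$
\end{remark}

\section{Examples}

We illustrate the results analytically. Let $n\ge3$ agents form a ring, and let $F=1$ and $|\Ucal|\ge2$. Each cost is an unknown mean plus a noise term $\xi^i$.

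\emph{Independent noise.} An arc of the ring is a cut with $2F$ edges and $\rho=0$. By Theorem~\ref{thm:lower}, no algorithm learns the optimal policy for all means. The same holds for deterministic costs.

\emph{A common disturbance.} Let $\xi$ be Gaussian, with unit variances and all correlations equal to $r\in(0,1)$. Every pair is $\tau$-coupled with $\tau=\frac2\pi\arcsin r$. Theorem~\ref{thm:local} gives exact learning against lag $W+n$, although the attacker can occupy half of a cut forever. The cross-covariance of a cut has rank one, with canonical correlation $\kappa\le nr/2$, and $J=\kappa^2/(1-\kappa^2)$. For fixed $n$ and $r\to0$, Theorem~\ref{thm:lower} shows that every algorithm needs $\Omega(\tau^{-2})$ steps to reach error probability $1/8$. So the dependence of $D_t$ on $\tau$ cannot be improved.

\emph{Parity noise.} Let $\xi$ be uniform over the vectors in $\{0,1\}^n$ with even sum. Any $n-1$ agents have mutually independent costs, so no pair has any correlation to use. Yet the two sides of every cut have equal, uniformly distributed parities. Hence $\rho>0$ on all cuts, and Theorem~\ref{thm:main} gives exact learning against lag $2L+n$.

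\section{Conclusion}

Against Byzantine edge attackers with a sufficiently large lag, a cut of a fixed network needs $2F+1$ edges if the costs on its two sides are independent, and $F+1$ edges otherwise. In the second case, rewriting messages demands no more connectivity than dropping them. One algorithm attains both thresholds without knowing which applies where. It remains open to find the least lag for which this holds, to attain the general condition with polynomial overhead, and to characterize attackers with arbitrary real-time sensors.

\end{document}
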